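\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{Log-Concave Sampling Can Require Polynomially Many\\ Exact Convex Minimizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a convex energy $E$ on $\R^d$ is accessible only through a perfect optimizer: for any convex function $\Phi$, one call returns the exact minimizer of $E+\Phi$. How many calls does one sample from $e^{-E}$ cost? We prove that for smooth, strongly convex energies of condition number $\kappa$, every randomized algorithm needs $\widetilde\Omega(\min\{\sqrt\kappa,d^{1/6}\})$ \textbf{sequential rounds} in the worst case, even with polynomially many calls per round. The same holds for estimating one coordinate of the mean, or the partition function. Sampling uniformly from a convex body needs $\widetilde\Omega(d^{1/6})$ such rounds. In particular, the weighted state of Harmonic Path Integral Diffusion cannot in general be recovered from a few \textbf{stationary points}, however they are chosen and combined. When $d\ge\kappa^5$ and a round may contain $\exp(d^{1/3})$ calls, the rate $\sqrt\kappa$ is optimal up to logarithms for sampling in Wasserstein distance.
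\end{abstract}

\section*{Extended Abstract}

Harmonic Path Integral Diffusion (H-PID), introduced by Behjoo and Chertkov \cite{BC}, samples from $e^{-E}$ without a neural network. Its drift is an explicit function of the \textbf{weighted state}, which is the mean of the target after multiplication by a Gaussian factor. All the difficulty lies in this mean. It is conjectured in \cite{BC} that the stationary point of the same density may be enough, so that one minimization would replace the integral.

A mode and a mean are of course different. The substantial question is whether a small number of minimizations, cleverly perturbed and combined, can make up the difference. We show that in general they cannot, even for smooth, strongly convex energies and even when the perturbations are arbitrary convex functions.

The proof uses a convex body built as a chain of \textbf{entropic springs}. A spring is a random convex function which is easy to lower by a well-aimed displacement, but which is low only on a tiny fraction of the volume. A typical sample finds the springs rigid, and a signal passes through the whole chain. A minimizer finds them soft, and the signal dies after logarithmically many links. Gordon's comparison inequality proves the second statement for every convex objective.

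\section*{Why, What, How, and What Not}

\textbf{\textit{Why:}} Many samplers use an optimizer as their engine. Examples are perturb-and-MAP \cite{PY}, randomize-then-optimize \cite{RTO}, proximal and projected Langevin methods \cite{Per,BEL}, and the stationary-point version of H-PID. Meanwhile, $d^{o(1)}$ gradient queries are now known to suffice when $\kappa\le2$ \cite{OAI}. An exact optimizer is insensitive to conditioning, so one might hope that $d^{o(1)}$ minimizations suffice for every log-concave target.

\textbf{\textit{What:}} We rule this out. Even when convex optimization has unit cost, sampling remains polynomially expensive.

\textbf{\textit{How:}} We hide one bit at the end of a chain of $k$ random convex constraints (Section~\ref{sec:chain}). A round of minimizations uncovers $O(\log k)$ links (Section~\ref{sec:min}), whereas a single sample displays the bit (Section~\ref{sec:sample}).

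\textbf{\textit{What Not:}} The bounds are worst-case oracle bounds with large constants. They do not concern algorithms that can read a formula for $E$. Each call involves one copy of the energy. We do not claim that the exponent $1/6$ is optimal. The upper bound that matches $\sqrt\kappa$ counts rounds, and its total work is not polynomial.

\section{Theoretical Contributions}\label{sec:results}

Let $\mathcal E(d,\kappa)$ be the class of differentiable $E:\R^d\to\R$ such that $E-|y|^2/2$ and $\kappa|y|^2/2-E$ are convex. The target is
\[
p_{\rm target}(y)=\frac{e^{-E(y)}}{Z},\qquad Z=\int e^{-E(y)}\,dy .
\]
In a \textbf{call}, the algorithm submits a proper, lower semicontinuous, convex function $\Phi:\R^d\to\R\cup\{+\infty\}$. It receives the minimizer of $E+\Phi$, together with the value and the gradient of $E$ there. If the target is the uniform law on a convex body $K$, it receives the least-norm minimizer of $\Phi$ on $K$, or is told that $\Phi\equiv+\infty$ on $K$.

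A \textbf{$(Q,N)$-algorithm} works in $Q$ rounds of at most $N$ calls each. Its calls and its output are measurable functions of its private randomness and of the answers from earlier rounds. Computation is free. The case $N=1$ is ordinary sequential query complexity.

\begin{theorem}[Smooth targets]\label{thm:smooth}
There is a universal $c>0$ with the following property. Let $d\ge2$, $\kappa\ge1$, $N\ge1$ and
\[
k_*=\min\Big\{\sqrt\kappa,\ \big(d/\log(dN)\big)^{1/6}\Big\}.
\]
Suppose that a $(Q,N)$-algorithm performs one of these tasks for every $E\in\mathcal E(d,\kappa)$:
\begin{enumerate}
\item[(a)] output a point whose law is within $1/4$ of $p_{\rm target}$ in total variation, or within $1$ in the Wasserstein distance $W_2$;
\item[(b)] estimate the mean of the last coordinate within $\pm1$, with probability $0.9$;
\item[(c)] estimate $\log Z$ within $\pm1$, with probability $0.9$.
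\end{enumerate}
Then
\begin{equation}\label{eq:main}
Q\ \ge\ \frac{c\,k_*}{\log(2+k_*)} .
\end{equation}
\end{theorem}

\begin{theorem}[Convex bodies]\label{thm:body}
If a $(Q,N)$-algorithm samples the uniform law of every convex body in $\R^d$ within $1/4$ in total variation, then \eqref{eq:main} holds with $k_*=(d/\log(dN))^{1/6}$.
\end{theorem}

For $N$ polynomial in $d$, bodies and energies with $\kappa\ge d^{1/3}$ therefore require $\Omega(d^{1/6}/\log^{7/6}d)$ rounds. At the other extreme, for every fixed $Q$ there is a fixed $\kappa$ for which $Q$ rounds require $N=e^{\Omega(d)}$ calls.

\begin{theorem}[Rounds that suffice]\label{thm:upper}
Let $E\in\mathcal E(d,\kappa)$ and $0<\varepsilon\le1$. One minimization, followed by $m=O(\sqrt\kappa\log(2\kappa d/\varepsilon))$ rounds of $e^{O(m^2)}$ gradient evaluations, produces a point whose law is within $\varepsilon$ of $p_{\rm target}$ in $W_2$.
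\end{theorem}

Take $d$ large, $2\le\kappa\le d^{1/5}$ and $N=\lceil\exp(d^{1/3})\rceil$. By Theorems~\ref{thm:smooth} and~\ref{thm:upper}, the optimal number of rounds for $W_2$ error $1$ lies between $c\sqrt\kappa/\log\kappa$ and $C\sqrt\kappa\log d$. In this regime, once the mode is known, replacing gradients by full convex minimizations saves only logarithmic factors.

\section{From Theory to Algorithms}\label{sec:alg}

If $\Phi$ is zero at one point and infinite elsewhere, a call evaluates $E$ and $\nabla E$, or tests membership in $K$. Linear $\Phi$ gives the Legendre--Fenchel transform. Quadratic $\Phi$ gives proximal maps and projections in any Euclidean metric. Random convex perturbations and restrictions to subspaces are calls too.

For H-PID with potential $\beta|x|^2/2$, the optimal control found in \cite{BC} is
\[
u^*(t;x)=\frac{\sqrt\beta}{\sinh((1-t)\sqrt\beta)}\Big(\hat x(t;x)-x\cosh((1-t)\sqrt\beta)\Big).
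\]
The weighted state $\hat x(t;x)$ is the mean of the density proportional to
\[
\exp\Big(-E(y)-\frac{H_t}{2}|y-y_*|^2\Big),\qquad H_t=\sqrt\beta\Big(\coth((1-t)\sqrt\beta)-\coth\sqrt\beta\Big),
\]
where $y_*$ is linear in $x$, and $\beta=0$ is understood as a limit. The stationary point of this density is one call. Importance sampling with $N$ probes is one round. Theorem~\ref{thm:smooth} thus bounds the number of time steps of both schemes, and of any combination of them. The obstruction is already present in a single evaluation of the drift.

\begin{corollary}\label{cor:state}
Fix $\beta\ge0$, $0<t<1$ and $\kappa\ge2$. Suppose that, whenever $E/H_t\in\mathcal E(d,\kappa)$, a $(Q,N)$-algorithm estimates the last coordinate of $\hat x(t;0)$ within $\pm H_t^{-1/2}$ with probability $0.9$. Then \eqref{eq:main} holds, with $k_*$ as in Theorem~\ref{thm:smooth} and a universal $c$.
\end{corollary}

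Two known facts show where the difficulty lies. First, the hard target cannot be Gaussian. The inverse square root of a matrix is well approximated by polylogarithmically many shifted inverses \cite{HHT}, and these can be applied to a vector in one round. Second, convexity of $\Phi$ cannot be dropped. With a suitable nonconvex random perturbation, one minimization gives an exact sample from any target \cite{MTM}.

\section{Theory: A Chain of Entropic Springs}\label{sec:chain}

Fix integers $k,N\ge1$ and set
\begin{equation}\label{eq:param}
b=\sqrt{2\log(3200k^2N)},\quad R=480kb,\quad U=kR^2,\quad r=1000k,\quad \Lambda=3\cdot10^5k^2 .
\end{equation}
Here $b$ is the noise level, $R$ is the signal level, and $U$ is the order of the entropy needed to carry the signal through the chain. Write $d=n+1$ and assume
\begin{equation}\label{eq:n}
n\ge4000\,k\,r^2\,U .
\end{equation}
The right side is a universal constant times $k^6b^2$. For a standard normal $g$, choose an integer $M$ such that
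\[
\mu:=\big(M\,\E(g-r)_+^2\big)^{1/2}\in[R/2,\,R].
\]

For $j=1,\dots,k$, let $v_j\in\R^n$ and $A_j\in\R^{M\times n}$ have independent standard normal entries. The pair $(v_j,A_j)$ is \textbf{link} $j$. Let $\sigma$ be an independent uniform sign. For $x\in\R^n$ define
\[
s_0(x)=R,\qquad s_j(x)=\frac{\langle v_j,x\rangle}{\sqrt n},\qquad
F_j(x)=\Big|\Big(\frac{A_jx}{\sqrt n}-r\one\Big)_+\Big| ,
\]
where the positive part is taken coordinatewise and $|\cdot|$ is the Euclidean norm. The spring $F_j$ is convex, because
\begin{equation}\label{eq:dual}
F_j(x)=\max_{\lambda\ge0,\ |\lambda|\le1}\Big\langle\lambda,\frac{A_jx}{\sqrt n}-r\one\Big\rangle .
\end{equation}

Points of $\R^d$ are written $z=(x,\tau)$. Let $K_0=\{|x|\le\sqrt n,\ |\tau|\le R\}$. Let $K_j$ consist of the points of $K_{j-1}$ with
\begin{equation}\label{eq:link}
s_{j-1}(x)-s_j(x)+2\big(F_j(x)-\mu\big)\le10b,\qquad s_j(x)\le R .
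\end{equation}
Finally, let $K$ consist of the points of $K_k$ that satisfy the \textbf{readout}
\begin{equation}\label{eq:readout}
\sigma\tau\ge2s_k(x)-3R/2 .
\end{equation}
All these sets are compact and convex. If $F_j\approx\mu$, then \eqref{eq:link} forces $s_j$ to be nearly as large as $s_{j-1}$. If $F_j$ is lowered, the spring absorbs the signal. The readout holds automatically when $s_k\le R/4$, and it fixes the sign of $\tau$ when $s_k>3R/4$.

The smooth version of the instance is
\begin{equation}\label{eq:energy}
E_K(z)=\frac{|z|^2}{8}+\frac\Lambda2\dist^2(z,K).
\end{equation}
For nonempty $K$, the function $\frac12\dist^2(\cdot,K)$ is convex with $1$-Lipschitz gradient. Hence $y\mapsto E_K(2y)$ belongs to $\mathcal E(d,1+4\Lambda)$.

\section{Theory: What a Minimizer Sees}\label{sec:min}

For nonempty $C\subset K_0$, define the Gaussian width
\[
w(C)=\E\sup_{(x,\tau)\in C}\frac{\langle h,x\rangle}{\sqrt n},\qquad h\sim\mathcal N(0,I_n),
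\]
and put $w(\emptyset)=0$. Let $\eta=e^{-b^2/2}$. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $b$ with probability at most $\eta$, and likewise for the lower tail. Hence, for fixed $C\subset K_0$, fixed $|x|\le\sqrt n$ and $j\ge1$,
\begin{equation}\label{eq:noise}
\PP\Big(\sup_C s_j>w(C)+b\Big)\le\eta,\qquad
\PP\big(|s_j(x)|>b\big)\le2\eta,\qquad
\PP\big(F_j(x)>\mu+b\big)\le\eta .
\end{equation}
For the last bound, note that $(ag-r)_+\le(g-r)_+$ for $0\le a\le1$, and that the vector $(g-r\one)_+$ with $g\sim\mathcal N(0,I_M)$ has mean norm at most $\mu$.

\subsection{Width Compresses a Spring}

By \eqref{eq:noise}, a set must be wide in order to contain a point where $s_j$ is large. The next lemma says that a wide convex set also contains a point where $F_j$ is small.

\begin{lemma}\label{lem:hit}
Let $C\subset K_0$ be fixed, nonempty, compact and convex. With probability at least $1-4\eta$,
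\[
\min_C F_j\le\big(\mu+2b-w(C)\big)_+ .
\]
\end{lemma}

\begin{proof}
We use Gordon's inequality \cite{Gor} in the form of \cite[Theorem 3(i)]{TOH}, with signs reversed. If $S_1,S_2$ are compact, $\psi$ is continuous, and $A,g,h$ have independent standard normal entries, then for every real $a$,
\[
\PP\Big(\max_{\lambda\in S_1}\min_{y\in S_2}\big[\langle\lambda,Ay\rangle+\psi(\lambda,y)\big]>a\Big)
\le2\,\PP\Big(\max_{\lambda\in S_1}\min_{y\in S_2}\big[|y|\langle g,\lambda\rangle+|\lambda|\langle h,y\rangle+\psi(\lambda,y)\big]\ge a\Big).
\]
Take $S_1=\{\lambda\ge0:|\lambda|=1\}$, $S_2=\{x/\sqrt n:(x,\tau)\in C\}$ and $\psi=-r\langle\lambda,\one\rangle$. By \eqref{eq:dual}, the minimax theorem and homogeneity in $\lambda$, the number $\min_CF_j$ is the positive part of the left max--min. This step uses the convexity of $C$.

In the right max--min, choose the $y$ that minimizes $\langle h,y\rangle$. Since $|y|\le1$, we get the upper bound
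\[
|(g-r\one)_+|+\min_{y\in S_2}\langle h,y\rangle .
\]
Except with probability $2\eta$, the first term is below $\mu+b$ and the second is below $b-w(C)$. Take $a=\mu+2b-w(C)$.
\end{proof}

\subsection{One Call Uncovers Logarithmically Many Links}

Put $L=\lceil\log_2(480k)\rceil$, so that $2^{-L}R\le b$.

\begin{lemma}\label{lem:call}
Let $0\le i\le k-L$. Condition on $\sigma$ and on links $1,\dots,i$, and fix a call $\Phi$. With probability at least $1-16Lk\eta$, the call has the same answer on $K$ as on $K_{i+L}$.
\end{lemma}

\begin{proof}
We may assume that $\Phi$ is strictly convex on its domain. Indeed, on a compact convex set the minimizer of $\Phi+\epsilon|z|^2$ tends to the least-norm minimizer of $\Phi$ as $\epsilon\downarrow0$. The general case then follows from Fatou's lemma.

\emph{Sublevel sets.} Write $C_j(\ell)=\{z\in K_j:\Phi(z)\le\ell\}$ for finite $\ell$, and $C_j(\infty)=\{z\in K_j:\Phi(z)<\infty\}$. Suppose that the latter set is nonempty. At $\ell=\min_{K_j}\Phi$ the sublevel set is a single point, of width zero. From there on, $\ell\mapsto w(C_j(\ell))$ is nondecreasing, and it is concave because $\Phi$ is convex. It is continuous at the left endpoint by compactness, and it tends to $w(C_j(\infty))$. It therefore takes every value in $[0,w(C_j(\infty)))$ at a finite level.

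\emph{Choice of levels.} Set $e_i=R$ and $e_{j+1}=e_j/2+3b$. Then $e_j\le R\le2\mu$ and $e_{i+L}\le7b$. Set $\ell_i=\infty$, and for $j=i,\dots,i+L-1$ proceed as follows.
\begin{itemize}
\item If $w(C_j(\ell_j))\le e_j/2+2b$, keep $\ell_{j+1}=\ell_j$.
\item Otherwise, lower the level to the least $\ell_{j+1}$ with $w(C_j(\ell_{j+1}))=e_j/2+2b$.
\end{itemize}
The set $C_j(\ell_{j+1})$ depends only on links $1,\dots,j$. We prove by induction that, outside small exceptional events,
\begin{enumerate}
\item[(i)] $s_j\le e_j$ on $C_j(\ell_j)$;
\item[(ii)] if $\ell_j<\infty$, then $K$ contains a point with $\Phi\le\ell_j$.
\end{enumerate}
Both hold for $j=i$, since $s_i\le R$ on $K_i$.

\emph{Induction step.} The set $C_j(\ell_{j+1})$ has width at most $e_j/2+2b$ and is independent of $v_{j+1}$. By \eqref{eq:noise}, except with probability $\eta$, we have $s_{j+1}\le e_{j+1}$ on it. This gives (i).

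Statement (ii) needs proof only when the level was lowered. Let $z$ be the least-norm minimizer of $F_{j+1}$ on $C_j(\ell_{j+1})$. By Lemma~\ref{lem:hit}, except with probability $4\eta$,
\[
F_{j+1}(z)\le\mu-e_j/2 .
\]
The point $z$ is independent of $v_{j+1}$ and of all later links. By \eqref{eq:noise}, except with probability $3k\eta$, we have $|s_l(z)|\le b$ for $l\ge j+1$ and $F_l(z)\le\mu+b$ for $l\ge j+2$. Also $s_j(z)\le e_j$ by (i). The left side of the first inequality in \eqref{eq:link} is thus at most $e_j+b-e_j$ for link $j+1$, and at most $4b$ for later links. The caps $s_l\le R$ and the readout hold as well. So $z\in K$, which gives (ii).

\emph{Conclusion.} Let $j=i+L$. If $\Phi\equiv\infty$ on $K_j$, the same is true on $K\subset K_j$. Otherwise let $z^*$ minimize $\Phi$ on $K_j$. By (ii), $z^*\in C_j(\ell_j)$, so $s_j(z^*)\le7b$ by (i). The point $z^*$ is independent of the links after $j$. Except with probability $3k\eta$, all $l>j$ therefore have $|s_l(z^*)|\le b$ and $F_l(z^*)\le\mu+b$. The remaining links hold because $7b+b+2b=10b$, and the readout holds because $7b\le R/4$. Thus $z^*\in K$, and $z^*$ is also the minimizer on $K$.

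The exceptional events have total probability at most $(L(5+3k)+3k)\eta\le16Lk\eta$.
\end{proof}

\subsection{Smoothing Gives the Algorithm Nothing}

\begin{lemma}\label{lem:moreau}
Let $\alpha>0$ and let $K$ be nonempty. A call to the energy $\frac\alpha2|z|^2+\frac\Lambda2\dist^2(z,K)$ can be answered with one call to the body $K$.
\end{lemma}

\begin{proof}
Given $\Phi$, the function
\[
\Psi(z')=\min_z\Big[\Phi(z)+\frac\alpha2|z|^2+\frac\Lambda2|z-z'|^2\Big]
\]
is finite and strongly convex, and does not depend on $K$. Obtain its minimizer $z'$ on $K$, and let $z$ attain the inner minimum. Exchanging the two minimizations shows that $z$ is the requested point and that $z'$ is its projection onto $K$. The energy at $z$ and its gradient $\alpha z+\Lambda(z-z')$ are then known.
\end{proof}

\section{Theory: What a Sample Sees}\label{sec:sample}

Put $S=F_1+\dots+F_k$. Summing the links gives $s_k\ge R-R/48+2(S-k\mu)$ on $K$. The readout then yields
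\begin{equation}\label{eq:sum}
\sigma\tau\ge\frac R2-\frac R{24}+4\big(S(x)-k\mu\big)\qquad\text{on }K .
\end{equation}
A point with the wrong sign of $\tau$ must therefore compress the springs. We show that this costs more entropy than carrying the signal.

\subsection{Two Classes of Directions}

Call a unit vector $\theta\in\R^n$ \textbf{conducting} if $s_j(\sqrt n\theta)\in[R-1,R]$ and $F_j(\sqrt n\theta)\le\mu+b$ for all $j$. Shrinking $x$ toward the origin does not increase $F_j$. Hence, directly from \eqref{eq:link} and \eqref{eq:readout},
\begin{equation}\label{eq:inside}
\big(\sqrt n(1-\zeta)\theta,\tau\big)\in K\qquad\text{if $\theta$ is conducting, }\ 0\le\zeta\le1/R,\ \ \sigma\tau\in[R/2,R].
\end{equation}

For a unit vector $\theta$, let $m_j$ be the number of coordinates of $A_j\theta$ exceeding $r$. Let $\lambda_j$ be $(A_j\theta-r\one)_+$ normalized to unit length, or zero if this vector vanishes. Let $G$ be the projection of $n^{-1/2}\sum_jA_j^{\top}\lambda_j$ onto $\theta^\perp$. Call $\theta$ \textbf{rigid} if
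\begin{equation}\label{eq:rigid}
S(\sqrt n\theta)\ge k\mu-\frac R{48},\qquad \sum_jm_j\le2kr^2\mu^2,\qquad |G|\le2\sqrt k .
\end{equation}

\begin{lemma}\label{lem:directions}
With probability at least $0.99$ over the links, the conducting directions have spherical measure at least $e^{-5U}$, and the non-rigid directions have spherical measure at most $e^{-7U}$.
\end{lemma}

The proof is in Appendix~\ref{app}. Call the links \textbf{good} when both conclusions hold. By \eqref{eq:inside}, $K$ then has positive volume.

\begin{lemma}\label{lem:near}
Let $\theta$ be rigid, $0\le\zeta\le28U/n$ and $\xi\perp\theta$. If $(\sqrt n(1-\zeta)\theta+\xi,\ \tau)\in K$, then
\[
\sigma\tau\ge\frac{5R}{16}-8\sqrt k\,|\xi| .
\]
\end{lemma}

\begin{proof}
Let $x=\sqrt n(1-\zeta)\theta+\xi$. Insert $\lambda_j$ into \eqref{eq:dual}, use $\langle\lambda_j,\one\rangle\le\sqrt{m_j}$, and sum over $j$:
\[
S(x)\ge(1-\zeta)S(\sqrt n\theta)-\zeta r\sum_j\sqrt{m_j}+\langle G,\xi\rangle .
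\]
By Cauchy--Schwarz, $\sum_j\sqrt{m_j}\le\sqrt2\,kr\mu$. Since $\zeta\le1$ and $\mu\le R$,
\[
S(x)-k\mu\ge-\frac R{48}-2\zeta kr^2R-2\sqrt k\,|\xi| .
\]
Then \eqref{eq:sum} gives $\sigma\tau\ge3R/8-8\zeta kr^2R-8\sqrt k|\xi|$. Finally $8\zeta kr^2\le1/16$ by \eqref{eq:n}.
\end{proof}

\subsection{A Sample Displays the Hidden Bit}

\begin{lemma}\label{lem:mass}
For good links, the event $\{\sigma\tau<R/4\}$ has probability at most $3e^{-U}$, both under the uniform law on $K$ and under the law proportional to $e^{-E_K}$.
\end{lemma}

\begin{proof}
\emph{The body.} Draw $(x,\tau)$ uniformly from $K_0$ and write $x=\sqrt n(1-\zeta)\theta$. The variables $\theta,\zeta,\tau$ are independent, and $\PP(\zeta>a)\le e^{-na}$. By \eqref{eq:inside},
\[
\PP(K)\ge e^{-5U}\cdot\tfrac12\cdot\tfrac14\ge e^{-6U}.
\]
By Lemma~\ref{lem:near} with $\xi=0$, a point of $K$ with $\sigma\tau<R/4$ has a non-rigid direction or has $\zeta>28U/n$. These events have total probability at most $2e^{-7U}$. Divide by $\PP(K)$.

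\emph{The smooth energy.} Write $x=\sqrt n(1+\rho)\theta$ with $\rho>-1$. Let $\nu$ be the probability law on $\R^d$ with density proportional to $\exp(-|z|^2/8-\Lambda n\rho_+^2/2)$. Our law is proportional to $e^{-\Delta}\nu$, where
\[
\Delta=\frac\Lambda2\big(\dist^2(z,K)-n\rho_+^2\big)\ge0 .
\]
Under $\nu$ the variables $\theta,\rho,\tau$ are independent, $\theta$ is uniform, and $\tau\sim\mathcal N(0,4)$. For $\rho\le3/(8\Lambda)$, the log-density of $\rho$ has derivative
\[
\frac{n-1}{1+\rho}-\frac{n(1+\rho)}4-\Lambda n\rho_+\ \ge\ \frac n4 .
\]
Comparing the density with its shift by $1/(8\Lambda)$ gives
\[
\nu\big(\rho<1/(4\Lambda)\big)\le e^{-n/(32\Lambda)}\le e^{-7U}.
\]

If $\rho\ge0$, $\theta$ is conducting and $\sigma\tau\in[R/2,R]$, then $\Delta=0$ by \eqref{eq:inside}. Therefore
\[
\E_\nu e^{-\Delta}\ge\tfrac12e^{-5U}e^{-R^2/8}\ge e^{-6U}.
\]

Now suppose that $\theta$ is rigid, $\rho\ge1/(4\Lambda)$ and $\Delta\le7U$. Write the point of $K$ nearest to $z$ as $(\sqrt n(1-\zeta)\theta+\xi,\tau')$ with $\xi\perp\theta$. Here $\zeta\ge0$ because $K\subset K_0$. The squared distance is $n(\rho+\zeta)^2+|\xi|^2+(\tau-\tau')^2$, so
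\[
7U\ge\Delta\ge\frac{n\zeta}4+\frac\Lambda2\big(|\xi|^2+(\tau-\tau')^2\big).
\]
Thus $\zeta\le28U/n$, and both $|\xi|$ and $|\tau-\tau'|$ are at most $\sqrt{14U/\Lambda}$. By Lemma~\ref{lem:near} and \eqref{eq:param},
\[
\sigma\tau\ge\frac{5R}{16}-9\sqrt{14kU/\Lambda}\ge\frac R4 .
\]
So on $\{\sigma\tau<R/4\}$ one of the three suppositions fails. Each failure contributes at most $e^{-7U}$ to the integral of $e^{-\Delta}$ against $\nu$. Divide by $\E_\nu e^{-\Delta}$.
\end{proof}

\section{Theory: Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorems~\ref{thm:smooth} and~\ref{thm:body}]
No task can be done with $Q=0$, since the target may be translated and a constant may be added to $E$. By decreasing $c$, we may thus assume that $k_*$ exceeds any fixed constant. Take $k=\lfloor c_0k_*\rfloor$ with a small universal $c_0$. Since $b^2=O(\log(dN))$, condition \eqref{eq:n} holds. In the smooth case we also have $1+4\Lambda\le\kappa$. It suffices to show that $QL>k$.

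\emph{The bit is hidden.} Assume $QL\le k$. Consider any $(Q,2N)$-algorithm that calls the body $K$ and then guesses $\sigma$. Extend its rules arbitrarily to all transcripts. In a simulated run, answer the calls of round $q$ using $K_{qL}$ in place of $K$. The simulated output is independent of $\sigma$.

The simulated calls of round $q$ depend only on the private randomness and on links $1,\dots,(q-1)L$. Lemma~\ref{lem:call} applies to each of them. Except with probability
\[
2NQ\cdot16Lk\eta\le32Nk^2\eta=0.01,
\]
all simulated answers are correct for $K$, and then the simulated and true runs coincide. The guess is therefore right with probability at most $0.51$. By Lemma~\ref{lem:moreau}, the same holds for algorithms that call $E(y)=E_K(2y)$.

\emph{Each task reveals the bit.} Let the links be good. By Lemma~\ref{lem:mass}, the sign of the last coordinate of an exact sample equals $\sigma$ with probability at least $0.99$. With total variation error $1/4$, this probability is at least $0.74$. This covers the body and the first half of (a).

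For $E(y)=E_K(2y)$ we have $\sigma y_d\ge R/8\ge60$ with probability at least $0.99$. With $W_2$ error $1$, the sign is right with probability at least $0.99-1/3600$. This covers the rest of (a).

Let $\bar y$ be the mean of $y_d$. Strong log-concavity gives $\operatorname{Var}(y_d)\le1$, so $\sigma\bar y\ge59$. Hence (b) reveals $\sigma$ with probability $0.9$.

For (c), run the algorithm in parallel on $E-y_d$ and $E+y_d$, absorbing the linear terms into the calls. This uses $2N$ calls per round. Let $Z_+$ and $Z_-$ be the two partition functions. Jensen's inequality and strong log-concavity give $0\le\log\E e^{\pm(y_d-\bar y)}\le1/2$. Hence $|\log Z_+-\log Z_--2\bar y|\le1/2$, and the two estimates reveal $\sigma$ with probability $0.8$.

In every case $\sigma$ is guessed with probability at least $0.99\cdot0.74>0.51$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:state}]
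Build $K$ as above with $\kappa/2$ in place of $\kappa$, and set
\[
E(y)=E_K\big(2\sqrt{2H_t}\,y\big)-H_t|y|^2/2 .
\]
Then $E/H_t\in\mathcal E(d,\kappa)$. After rescaling, Lemma~\ref{lem:moreau} applies with $\alpha=1/8$, so the bit is hidden. The last coordinate of $\hat x(t;0)$ is $\bar y/\sqrt{2H_t}$, with $\sigma\bar y\ge59$. An estimate within $\pm H_t^{-1/2}$ reveals $\sigma$.
\end{proof}

\section{Theory: Accelerated Path Integral Diffusion}

The upper bound comes from the control problem behind H-PID, which is itself a convex program.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use the first call to move the minimizer of $E$ to the origin. Then $f=E-|y|^2/2$ is convex, $\nabla f$ is $(\kappa-1)$-Lipschitz, and $\nabla f(0)=0$. Let $W$ be a Brownian motion with filtration $(\mathcal F_t)$. Below, $\|\cdot\|$ denotes $L^2$ norms. On the Hilbert space of square-integrable adapted controls, consider
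\[
J(u)=\E\Big[\frac12\int_0^1|u_t|^2dt+f(X^u)\Big],\qquad X^u=W_1+\int_0^1u_t\,dt .
\]
Its minimizer $u^*$ is the F\"ollmer drift, and $X^{u^*}$ has law $p_{\rm target}$ \cite{Leh,TR}. This is the case $V=0$ of \cite{BC}. The functional $J$ is $1$-strongly convex and $\kappa$-smooth, with
\[
\nabla J(u)_t=u_t+\E[\nabla f(X^u)\mid\mathcal F_t].
\]
In particular, $\|u^*\|\le\|\nabla J(0)\|\le\kappa\sqrt d$.

Run Nesterov's method from $u=0$, with step $1/\kappa$ and momentum $\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Its iterates satisfy $\|u^{(i)}-u^*\|^2\le(1+\kappa)e^{-i/\sqrt\kappa}\|u^*\|^2$ \cite[Section 2.2]{Nes}. Let $X_i$ and $Y_i$ be the terminal states of the iterate and of the extrapolated iterate. They are functions of $W$, with $X_0=Y_0=W_1$ and
\begin{equation}\label{eq:nest}
X_{i+1}=Y_i-\frac1\kappa\Big(Y_i-W_1+\E\big[\nabla f(Y_i(W'))\mid W\big]\Big),\qquad
Y_{i+1}=X_{i+1}+\gamma(X_{i+1}-X_i).
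\end{equation}
Here $W'$ follows $W$ up to an independent uniform time in $[0,1]$ and then continues with fresh increments. The convergence bound gives $\|Y_i\|\le7\kappa^{3/2}\sqrt d$. For $m=\lceil2\sqrt\kappa\log(4\kappa^{3/2}\sqrt d/\varepsilon)\rceil$ it also gives $\|X_m-X^{u^*}\|\le\varepsilon/2$.

Replace the conditional expectation in \eqref{eq:nest} by an average over $B$ conditionally independent copies of $W'$. Evaluate level $i$ recursively on $W$ and on each copy. Let $\delta_i$ be the larger of the resulting $L^2$ errors in $X_i$ and $Y_i$. Each copy is a Brownian motion, so the error in $X_{i+1}$ is at most $2\delta_i+\|Y_i\|/\sqrt B$. Hence
\[
\delta_0=0,\qquad\delta_{i+1}\le5\delta_i+14\kappa^{3/2}\sqrt{d/B},
\]
and some $B=e^{O(m)}$ gives $\delta_m\le\varepsilon/2$. The recursion tree has $e^{O(m^2)}$ nodes. It involves finitely many Brownian values, which can be drawn in advance. All gradients of a given level are evaluated in one round.
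\end{proof}

\section{Related Recent Developments}

\subsection{Query Complexity of Sampling}

With a gradient oracle, Chewi et al.\ \cite{CDLLN} proved a lower bound $\widetilde\Omega(\min\{\sqrt\kappa\log d,\,d\})$ using Gaussian targets. For $\kappa=2$, the preprint \cite{OAI} gives a sampler with $d^{o(1)}$ queries, and \cite{ZS,Ser} study the remaining dependence on dimension. Xun and Price \cite{XP} bound the number of queries to the scores of the smoothed target. None of these models offers global minimization, and Gaussian instances become easy once it is offered. Talwar \cite{Tal} separated sampling from optimization for nonconvex energies, under complexity assumptions. We know of no published polynomial lower bound for log-concave sampling when the whole energy can be minimized exactly, even if the calls are restricted to proximal maps.

\subsection{Hidden Chains and Random Polytopes}

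Chains of hidden random directions, and the simulation argument that goes with them, come from lower bounds for parallel optimization \cite{Nem,DG}. Woodworth and Srebro \cite{WS} handled proximal oracles for the separate summands of an objective. In these constructions the secret is the minimizer, so one of our calls would disclose it. In ours, the secret determines where the mass lies and is invisible at the minimizer.

The zero set of a spring is a random polytope of the kind Nazarov \cite{Naz} used to obtain large Gaussian perimeter. A spring fluctuates much less than its gradient suggests, which is an instance of superconcentration \cite{Cha}. Combining Gordon's inequality with convex duality, as in Lemma~\ref{lem:hit}, is a method due to Stojnic \cite{Sto} and developed in \cite{TOH}. The contribution here is to set these two effects against each other inside a chain. Theorem~\ref{thm:upper} combines standard tools: the variational description of the F\"ollmer drift, Nesterov's method, and nested simulation in the style of \cite{KMN}.

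\section{Conclusions \& Path Forward}

The weighted state of H-PID contains entropic information that a few stationary points do not supply. On some smooth, strongly log-concave targets, polynomially many sequential rounds are needed to extract it, even with polynomially many exact convex minimizations per round.

Two questions remain open. The first is the true exponent of $d$. Our $1/6$ arises because shrinking $x$ by a relative amount of order $k^{-3}$ relaxes all springs at once, and the entropy cost $d/k^3$ of this move must exceed $U\approx k^3$. The second concerns convex programs that couple many copies of the energy, as in sample-average variational inference. They lie outside our model, and their power for sampling is not settled here.

\appendix
\section{Measure of Conducting and Rigid Directions}\label{app}

This appendix proves Lemma~\ref{lem:directions}.

\subsection{Conducting Directions}

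Let $V$ have rows $v_1,\dots,v_k$. Since $k\le n/16$, the singular values of $V/\sqrt n$ lie in $[1/2,2]$ except with probability $2e^{-n/32}$. Fix such a $V$.

For uniform $\theta$, the projection $y$ of $\sqrt n\theta$ onto the row space of $V$ has density proportional to $(1-|y|^2/n)_+^{(n-k-2)/2}$. This expression is at most $e^{-|y|^2/4}$ everywhere, and at least $e^{-|y|^2}$ when $|y|^2\le n/2$. On the latter set, the density is thus at least $(4\pi)^{-k/2}e^{-|y|^2}$.

The conditions $s_j\in[R-1,R]$ describe a set of $y$ with volume at least $2^{-k}$, on which $|y|^2\le4U\le n/2$. The corresponding directions have measure at least $8^{-k}e^{-4U}$.

This set of directions is independent of the matrices $A_j$. By \eqref{eq:noise}, the expected fraction of it on which some $F_j$ exceeds $\mu+b$ is at most $k\eta$. The fraction is therefore at most $1/2$, except with probability $2k\eta\le1/1600$. Finally $\frac128^{-k}e^{-4U}\ge e^{-5U}$.

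\subsection{Rigid Directions}

Put $I_p=\int_0^\infty u^pe^{-ru-u^2/2}du$. Integration by parts gives $pI_{p-1}=rI_p+I_{p+1}$ for $p\ge1$. Hence $I_p\le pI_{p-1}/r$, and so $I_4\le12I_2/r^2$. Also
\[
I_0=rI_1+I_2=\frac r2(rI_2+I_3)+I_2\le\frac{r^2+5}2I_2\le r^2I_2 .
\]
For a standard normal $g$, these bounds say
\begin{equation}\label{eq:moments}
M\,\E(g-r)_+^4\le12\mu^2/r^2,\qquad M\,\PP(g>r)\le r^2\mu^2 .
\end{equation}
Fix $\theta$. The vectors $A_j\theta$ are independent and standard normal. We bound the probability that each condition in \eqref{eq:rigid} fails.

\emph{First condition.} A sum of independent nonnegative variables $X_i$ falls $a$ below its mean with probability at most $\exp(-a^2/(2\sum_i\E X_i^2))$. This follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Put $D_j=(\mu-F_j(\sqrt n\theta))_+$. If $D_j\ge u>0$, then $F_j^2\le\mu^2-u\mu$. By \eqref{eq:moments},
\[
\PP(D_j\ge u)\le e^{-r^2u^2/24},\qquad\text{and hence}\qquad\E\, e^{r^2D_j^2/48}\le2 .
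\]
Failure implies $\sum_jD_j>R/48$, and so $\sum_jD_j^2>R^2/(48^2k)$. Its probability is at most
\[
2^k\exp\Big(-\frac{r^2R^2}{48^3k}\Big)\le2^ke^{-9U}.
\]

\emph{Second condition.} The sum $\sum_jm_j$ is binomial, with mean at most $kr^2\mu^2$ by \eqref{eq:moments}. By Chernoff's bound, the failure probability is at most $e^{-kr^2\mu^2/3}\le e^{-9U}$.

\emph{Third condition.} The restrictions of the $A_j$ to $\theta^\perp$ are independent of the $\lambda_j$. Given the $\lambda_j$, the vector $G$ is a centered isotropic Gaussian in $\theta^\perp$, with variance at most $k/n$ per coordinate. The failure probability is at most $e^{-n/2}\le e^{-9U}$.

The expected measure of the non-rigid directions is thus at most $(2^k+2)e^{-9U}\le e^{-8U}$. By Markov's inequality, it exceeds $e^{-7U}$ with probability at most $e^{-U}$. All exceptional events in this appendix together have probability at most $2e^{-n/32}+1/1600+e^{-U}<0.01$. \qed

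\end{document}
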